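\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\1}{\mathbf{1}}

\title{Sharp oracle inequalities for the stationary density\\ of a Markov chain, without any rate of ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the stationary density of a Markov chain on a cube by penalized projection. For stationary geometrically ergodic chains, Lacour (2008) obtained an oracle inequality with leading constant $3$, using a penalty which contains an unknown constant. We show that an explicit penalty, computed from the multiplicities of the observed values, gives the leading constant $1+\varepsilon$ with respect to the loss of the best projection estimator, with a remainder $O(1/n)$. Stationarity, aperiodicity and geometric ergodicity are replaced by one local condition, which holds for every Harris recurrent $T$-chain. An almost sure version covers null recurrent chains. We also compute the exact critical constant of the linear penalty. When the transition density is bounded, a universal penalty works uniformly, and the mixing time enters the minimax risk additively.
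\end{abstract}

\section{Introduction}

Density estimation from one trajectory of a Markov chain goes back to \citet{Rou} and \citet{Ros}, who study kernel estimators. \citet{Cle} obtains minimax rates, together with wavelet estimators which are adaptive up to a logarithm. \citet{Lac} removes this logarithm by the model selection method of \citet{BBM}; see also the erratum \citep{Err}. Her main result (Theorem~3) concerns a stationary, strongly aperiodic, geometrically ergodic chain with a bounded density $f$, and nested models $S_m$ of dimension $D_m\le\sqrt n$. It states that the penalized estimator $\tilde f$ satisfies
\begin{equation}\label{lacour}
\E\|\tilde f-f\|^2\le 3\inf_m\Big\{\|f-f_m\|^2+K\frac{D_m}{n}\Big\}+\frac Cn ,
\end{equation}
where $f_m$ is the projection of $f$ on $S_m$. The constant $K$ of the penalty has to exceed a threshold which depends on the chain and cannot be computed. Her Remark~4 presents this as the cost of dependence.

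Most related results rest on mixing conditions. The penalties of \citet{CM} and \citet{Ler09} contain the sum of the $\beta$-mixing coefficients. \citet{AJ} give a fully data-driven estimator which is optimal up to a constant when these coefficients decrease fast enough. The closest result to ours is that of \citet{Ler11}, whose block-resampling penalties give a leading constant tending to one. He treats processes which need not be Markov and rich collections of models. In the $\beta$-mixing case his inequality holds in probability, for estimators built on half of the sample. It requires $\beta_k=O(k^{-1-\theta})$ with $\theta>2$, a smallness condition on $\sum(k+1)\beta_k$, and an oracle risk of order at least $(\log n)^8/n$.

For kernel estimators, cross-validation is asymptotically optimal with independent data \citep{Sto}, and with mixing data having joint densities \citep{HV}. It is known to be sensitive to ties \citep[see][]{ZP}. \citet{SR} compute the variance inflation caused by rejections in the Metropolis--Hastings algorithm and use it to choose a bandwidth; see also \citet{KMJ}. For linear processes and functions of Gaussian processes, long memory adds to the risk a term which hardly depends on the bandwidth \citep{HH,HLT,CH}. Kernel estimation for null recurrent chains is developed by \citet{KT}.

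Our purpose is to show that \eqref{lacour} needs neither an unknown constant nor a rate of ergodicity. To first order, dependence acts on the risk in only two ways. It makes the number of visits to the estimation set fluctuate, which affects all the models equally. It may also bring the chain back to \emph{exactly} the same point, which can be seen in the data. This leads to a penalty without tuning parameter for which
\[
\E\|\tilde f-f\|^2\le(1+\varepsilon)\,\E\min_{D_m\le n}\|\hat f_m-f\|^2+\frac Cn ,
\]
where $\hat f_m$ is the projection estimator on $S_m$ (Theorem~\ref{main}). The result holds for the usual bases. It covers the chains of \citet{Lac}, and also every positive Harris $T$-chain with $f\in L^2$, from any initial law and however slowly it mixes. The same selection rule is almost surely optimal for null recurrent chains (Theorem~\ref{null}). For the linear penalty $KD_m/n$ we extend \eqref{lacour} to the same positive recurrent chains and to all the models of \citet{Lac}, and we find the exact threshold for $K$ (Theorem~\ref{linear}). For a bounded transition density we obtain a uniform bound and a matching minimax lower bound (Theorem~\ref{unif} and Corollary~\ref{minimax}).

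The proofs use the splitting technique of \citet{Num} and \citet{AN}. We measure a regeneration cycle by its number of visits to the estimation set, as \citet{BDF} do in monotone regression, so that the length of the cycle plays no role. A martingale expansion of the squared error over the cycles then replaces the chaining argument of \citet{Lac}.

Section~2 contains the assumptions and examples. The stationary density is studied in Section~3, and Section~4 draws consequences for the transition density. All proofs are in Section~5.

\section{The framework}

\subsection{Assumptions on the Markov chain}

Let $(X_i)_{i\ge0}$ be a Markov chain on $\R^d$ with kernel $P$. We observe $X_1,\dots,X_n$ and estimate on $I=[0,1]^d$. The norm of $L^2(I)$ is $\|\cdot\|$, and functions on $I$ are extended by zero. We put
\[
T_n=\sum_{i=1}^n\1_I(X_i),\qquad \tau_A=\min\{i\ge1:X_i\in A\},\qquad Y_A=\sum_{i=1}^{\tau_A}\1_I(X_i).
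\]
Our terminology is that of \citet{MT}. In particular $A$ is \emph{petite} if $\sum_ka_kP^k(x,\cdot)\ge\lambda$ for all $x\in A$, for some probability $(a_k)$ on the integers $k\geq0$ and some nonzero measure $\lambda$.

\begin{enumerate}
\item[H1.] The chain is Harris recurrent. We denote by $\mu$ its invariant measure, normalized to be a probability in the positive recurrent case.
\item[H2.] The restriction of $\mu$ to $I$ has a density $f\in L^2(I)$, and $\mu(I)>0$.
\item[H3.] There is a petite set $A$ with $\mu(A)>0$ such that $\sup_{x\in A}\E_xY_A^q<\infty$ and $\E Y_A^q<\infty$ for every $q\ge1$.
\end{enumerate}

Assumption H3 says nothing about the time spent outside $I$.

\subsection{Examples of chains}

\subsubsection{Geometrically ergodic chains}
Assumptions A1--A5 of \citet{Lac} imply H1--H3. Convergence in total variation from every point gives Harris recurrence. By Theorem~15.0.1 of \citet{MT}, there are a petite set $A$ of positive measure and $s>1$ with $\sup_{x\in A}\E_xs^{\tau_A}<\infty$. Now $Y_A\le\tau_A$, and stationarity gives $\Pb(\tau_A=k)=\Pb(X_0\in A,\tau_A\ge k)$.

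\subsubsection{$T$-chains}
Assume H1--H2. If $I$ is petite, then H3 holds for every initial law, because $Y_I=1$. This is the case for every irreducible $T$-chain, whose compact sets are all petite \citep[Theorem~6.2.5]{MT}. An example is
\[
X_{i+1}=F(X_i)+G(X_i)\epsilon_{i+1},
\]
where $F$ and $G$ are continuous, $G$ does not vanish, and the i.i.d.\ noise has a positive continuous density. Only recurrence is then needed. The Gaussian random walk on $\R$ is a null recurrent example.

\subsubsection{Metropolis chains}
Consider a random walk Metropolis chain whose target and proposal densities are positive and continuous. It is positive Harris \citep{Tie}, and $P(x,dy)\ge c_0\,dy$ on $I\times I$ for some $c_0>0$. So H1--H3 hold whatever the tails of the target.

\subsection{Assumptions on the models}

Given an orthonormal basis $(\varphi_\lambda)$ of $S_m$, let $\Phi_m(x,y)=\sum_\lambda\varphi_\lambda(x)\varphi_\lambda(y)$.

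\begin{enumerate}
\item[M1.] $S_1\subset S_2\subset\cdots$ are linear spaces of bounded functions on $I$, of dimensions $1\le D_1<D_2<\cdots$.
\item[M2.] $\Phi_m(x,x)\le r_0^2D_m$ on $I$. Equivalently, $\|t\|_\infty\le r_0\sqrt{D_m}\|t\|$ for all $t\in S_m$.
\end{enumerate}
These are the assumptions of \citet{Lac}, without the restriction $D_m\le\sqrt n$. For exact constants we add the following one.
\begin{enumerate}
\item[M3.] $\bigcup_mS_m$ is dense in $L^2(I)$, $\Phi_m(x,x)\ge r_1D_m$ a.e.\ for some $r_1>0$, and $\Phi_m(x,y)/D_m\to0$ for all distinct interior points $x,y$ of $I$.
\end{enumerate}

\subsection{Examples of models}\label{models}

For the following models on $[0,1]$, M1, M2 and density are classical \citep{BBM}, and $D_{m+1}/D_m$ is bounded. We check the rest of M3.
\begin{itemize}
\item \emph{Histograms and piecewise polynomials of fixed degree on dyadic partitions.} The kernel vanishes when $x$ and $y$ are in different cells, and $\Phi_m(x,x)$ is at least the number of cells.
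\item \emph{Trigonometric polynomials}, with $D_m=m$. Here $|\Phi_m(x,x)-m|\le1$ and $\Phi_m(x,x)\ge1$. Moreover $\Phi_m(x,y)$ is bounded in $m$ when $x-y\notin\mathbb Z$.
\item \emph{Periodized compactly supported wavelets.} The function $\Phi_m(x,\cdot)$ has integral one and is supported within periodic distance $O(1/D_m)$ of $x$. The Cauchy--Schwarz inequality gives the lower bound on $\Phi_m(x,x)=\|\Phi_m(x,\cdot)\|^2$.
\end{itemize}
Assumptions M1--M3 are preserved by tensor products.

\section{Estimation of the stationary density}

\subsection{Decomposition of the risk for the projection estimators}

The contrast $\gamma_n(t)=\|t\|^2-\frac2n\sum_{i=1}^nt(X_i)$ is minimized on $S_m$ by
\[
\hat f_m=\frac1n\sum_{i=1}^n\Phi_m(X_i,\cdot),\qquad\text{and}\qquad\gamma_n(\hat f_m)=-\|\hat f_m\|^2 .
\]
Exact returns of the chain are measured by
\[
\kappa(x)=1+2\sum_{k\ge1}P^k(x,\{x\}),\qquad V_m=\int_I\Phi_m(x,x)\kappa(x)f(x)\,dx .
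\]
We shall see that $\int\kappa f<\infty$ under H1--H3. If $P$ has a density, then $\kappa=1$. For a Metropolis chain which leaves $x$ with probability $\mathrm{acc}(x)$, we find $\kappa=2/\mathrm{acc}-1$, the factor of \citet{SR}. In the positive recurrent case, let
\[
\rho_n=\inf_m\Big\{\|f-f_m\|^2+\frac{V_m}{n}\Big\},\qquad e_n=\|f\|^2\,\E\Big(\frac{T_n}{n\mu(I)}-1\Big)^2 .
\]
No choice of the model, even one which uses $f$, does asymptotically better than $\rho_n+e_n$.

\begin{prop}\label{oracle}
Let the chain be positive recurrent, and assume H1--H3 and M1--M3. For every $\varepsilon>0$ there is a constant $C$ such that, for all $n\ge D_1$,
\[
\E\min_{D_m\le n}\|\hat f_m-f\|^2\ge(1-\varepsilon)(\rho_n+e_n)-\frac Cn .
\]
\end{prop}

The term $e_n$ does not involve the models. It tends to zero by the ergodic theorem, and it vanishes if the chain lives in $I$. Put $\beta_k=\int\sup_E|P^k(x,E)-\mu(E)|\,\mu(dx)$. For a stationary chain $|\mathrm{Cov}(\1_I(X_0),\1_I(X_k))|\le\beta_k$, so that $e_n\le Cn^{-1}(1+\sum_{k=1}^n\beta_k)$. Under geometric ergodicity $\beta_k$ decreases geometrically \citep{NT}, and then $e_n=O(1/n)$.

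\subsection{Adaptive estimation}

Let $\mathcal M_n=\{m:D_m\le T_n\vee D_1\}$ and
\begin{equation}\label{pen}
\pen(m)=\frac2{n^2}\sum_{i,j=1}^n\Phi_m(X_i,X_i)\1_{\{X_i=X_j\}},\qquad
\hat m\in\operatorname*{arg\,min}_{m\in\mathcal M_n}\big[\gamma_n(\hat f_m)+\pen(m)\big].
\end{equation}
Thus every observed value is weighted by the square of its multiplicity. Our estimator is $\tilde f=\hat f_{\hat m}$.

\begin{thm}\label{main}
Let the chain be positive recurrent, and assume H1--H3 and M1--M3. For every $\varepsilon>0$ there is a constant $C$ such that, for all $n\ge D_1$,
\begin{align}
\E\|\tilde f-f\|^2&\le(1+\varepsilon)(\rho_n+e_n)+\frac Cn,\label{main1}\\
\E\|\tilde f-f\|^2&\le(1+\varepsilon)\,\E\min_{D_m\le n}\|\hat f_m-f\|^2+\frac Cn .\label{main2}
\end{align}
\end{thm}

\begin{rem}
As in \eqref{lacour}, the constant $C$ depends on the law of the chain and on the models. The estimator does not depend on this law, nor on $\varepsilon$. Without ties, \eqref{pen} is the usual unbiased risk penalty for independent data; for histograms it equals $2D_mT_n/n^2$.
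\end{rem}

If $f$ belongs to no model, then $n\rho_n\to\infty$. Moreover $V_m\le r_0^2D_m\int\kappa f$. Hence the following statement is immediate.

\begin{cor}
Under the assumptions of Theorem~\ref{main}, if $f\notin\bigcup_mS_m$, then
\[
\E\|\tilde f-f\|^2\sim\E\min_{D_m\le n}\|\hat f_m-f\|^2\sim\rho_n+e_n .
\]
If $D_{m+1}/D_m$ is bounded and $\|f-f_m\|=O(D_m^{-\alpha/d})$ with $\alpha>0$, then $\E\|\tilde f-f\|^2=O(n^{-2\alpha/(2\alpha+d)}+e_n)$.
\end{cor}

The approximation condition holds for $f\in B^\alpha_{2,\infty}(I)$ and piecewise polynomials of degree larger than $\alpha-1$. Corollary~5 of \citet{Lac} requires $\alpha>1/2$.

\subsection{Chains which may be null recurrent}

When $\mu$ is infinite, only $h=f/\mu(I)$ is determined. We estimate it by $\hat h_m=n\hat f_m/T_n$ and $\tilde h=\hat h_{\hat m}$, with the same $\hat m$. Let $h_m$ be the projection of $h$ on $S_m$, and
\[
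v_m=\frac{V_m}{\mu(I)},\qquad R(t)=\inf_m\Big\{\|h-h_m\|^2+\frac{v_m}t\Big\}.
\]

\begin{thm}\label{null}
Assume H1--H3 and M1--M3. For every $\gamma>0$, almost surely,
\[
\|\tilde h-h\|^2+\frac{D_{\hat m}}{T_n}=O\Big(R(T_n)+\frac{(\log T_n)^\gamma}{T_n}\Big).
\]
If $\|h-h_m\|\ge\exp(-D_m^{s})$ for some $s>0$ and all large $m$, then almost surely
\[
\|\tilde h-h\|^2\sim\min_{m\in\mathcal M_n}\|\hat h_m-h\|^2\sim R(T_n).
\]
\end{thm}

This is an analogue of the theorem of \citet{Sto}. If $\kappa=1$, the function $R$ is the same as for independent observations with density $h$. Each visit to $I$ is then worth one independent observation, constant included.

\subsection{Linear penalties}

Let $\bar m=\bar m_n$ be a deterministic index with $D_{\bar m}\le n$. For $K>0$, let $\hat m_K$ minimize $\gamma_n(\hat f_m)+KD_m/n$ over $m\le\bar m$, and put $\tilde f_K=\hat f_{\hat m_K}$. This is the estimator of \citet{Lac}. For $K>K'\ge0$ we write $c(K,K')=\max\{1,K'/(K-K')\}$.

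\begin{thm}\label{linear}
Let the chain be positive recurrent, and assume H1--H3 and M1--M2. There is a finite constant $K_0\ge0$ with the following properties.
\begin{enumerate}
\item[(i)] For $K>K_0$ and $\varepsilon>0$ there is a constant $C$ such that, for all $n\geq D_1$,
\[
\E\|\tilde f_K-f\|^2\le\big(c(K,K_0)+\varepsilon\big)\min_{m\le\bar m}\Big\{\|f-f_m\|^2+K\frac{D_m}n\Big\}+C\Big(e_n+\frac1n\Big).
\]
\item[(ii)] Under M3, $K_0=\limsup_mV_m/D_m$. If moreover $V_m/D_m$ converges, $K<K_0$ and $\bar m_n\to\infty$, then $D_{\hat m_K}/D_{\bar m}\to1$ in probability, and
$\|\tilde f_K-f\|^2\ge(K_0-o_\Pb(1))D_{\bar m}/n$.
\end{enumerate}
\end{thm}

For $K\ge2K_0$, part (i) contains \eqref{lacour}, with $1+\varepsilon$ in place of $3$. For histograms and trigonometric polynomials, part (ii) shows that the exact threshold is
\[
K_0=\int_I\kappa f=\mu(I)+2\sum_{k\ge1}\Pb_\mu(X_k=X_0\in I).
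\]
It equals $\mu(I)\le1$ whenever $P$ has a density. The factor two between the minimal penalty and the optimal one agrees with the slope heuristics of \citet{BM}, proved for mixing data by \citet{Ler11}.

Under a bound on the transition density, all the constants can be made uniform. The next theorem does not use H1--H3. It relies on the decomposition of an estimator into a martingale and a predictable part, as in \citet{WM}.

\begin{thm}\label{unif}
Assume M1--M2. Suppose that, for every $x\in\R^d$, the restriction of $P(x,\cdot)$ to $I$ has a density $\pi(x,\cdot)$ with $\|\pi(x,\cdot)\|\le L$. Put $\bar\pi_n=n^{-1}\sum_{i=1}^n\pi(X_{i-1},\cdot)$. Then, for $K>r_0^2$, $\varepsilon>0$ and any $f\in L^2(I)$,
\[
\E\|\tilde f_K-f\|^2\le\big(c(K,r_0^2)+\varepsilon\big)\min_{m\le\bar m}\Big\{\|f-f_m\|^2+K\frac{D_m}n\Big\}+C\Big(\frac1n+\E\|\bar\pi_n-f\|^2\Big),
\]
where $C$ depends only on $L,r_0,K,\varepsilon$. If the chain is stationary with density $f$ on $I$, and $\pi\le L$, then $\E\|\bar\pi_n-f\|^2\le4Ln^{-1}\sum_{k=1}^n\beta_k$.
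\end{thm}

\begin{cor}\label{minimax}
Let $d=1$, $\alpha>0$ and $1\le t\le n$. Consider the stationary chains such that $\pi\le2$ on $\R\times I$, $\|f\|_{B^\alpha_{2,\infty}(I)}\le1$ and $\sum_{k=1}^n\beta_k\le t$. The minimax quadratic risk for $f$ over this class is of order
\[
n^{-2\alpha/(2\alpha+1)}+\frac tn ,
\]
with constants depending only on $\alpha$. For $n\ge D_1$ this order is attained, without knowing $\alpha$ or $t$, by $\tilde f_{2r_0^2}$ on the piecewise polynomial models with $D_m\le n$, of any fixed degree larger than $\alpha-1$.
\end{cor}

By comparison, a penalty proportional to $\sum\beta_k$ leads to the bound $(t/n)^{2\alpha/(2\alpha+1)}$.

\section{Estimation of the transition density}

Let $d=1$ and suppose that $X_{n+1}$ is also observed.
\begin{enumerate}
\item[H4.] For $x\in I$, the restriction of $P(x,\cdot)$ to $I$ has a density $\pi(x,\cdot)$. The function $\pi$ is bounded on $I^2$, and $g(x,y)=f(x)\pi(x,y)$ has a positive integral.
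\end{enumerate}
Let $\tilde g$ be the estimator \eqref{pen} built from the pairs $(X_i,X_{i+1})$ and the models $S_m\otimes S_m$. Let $g_m$ be the projection of $g$ on $S_m\otimes S_m$. We put $\tilde\pi(x,y)=\tilde g(x,y)/\tilde f(x)$, and $\tilde\pi(x,y)=0$ if $\tilde f(x)=0$.

\begin{cor}\label{trans}
Assume H1--H4 and take one of the collections of Section~\ref{models}.
\begin{enumerate}
\item[(i)] The chain of pairs satisfies H1--H3 on $I^2$, with density $g$ and $\kappa=1$. Hence Theorem~\ref{null} applies to it, and so do Theorems~\ref{main} and~\ref{linear} in the positive recurrent case.
\item[(ii)] Suppose that $\inf_If>0$, $\|f-f_m\|=O(D_m^{-\alpha})$ with $\alpha>1/2$, and $\|g-g_m\|=O(D_m^{-\alpha'})$ with $\alpha'>0$. Then almost surely
\[
\|\tilde\pi-\pi\|^2=O\big(T_n^{-2\alpha/(2\alpha+1)}+T_n^{-2\alpha'/(2\alpha'+2)}\big).
\]
\end{enumerate}
\end{cor}

Part (i) sharpens Theorem~7 of \citet{Lac}. Part (ii) is an almost sure counterpart of her Theorem~9, valid under null recurrence. Like hers, this rate involves the regularity of $f$. For direct estimators of $\pi$, see \citet{Lac07} and \citet{Sar}.

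\section{Proofs}

We write $|Y|_q=(\E|Y|^q)^{1/q}$. The letter $C$ denotes constants which do not depend on $n,k,m$. For a finite signed measure $\xi$ on $I$, let $\xi(t)=\int t\,d\xi$ and $\Pi_m\xi=\int\Phi_m(x,\cdot)\xi(dx)$. A function is identified with the measure of which it is the density. We also put
\[
[\xi,\xi']_m=\sum_{x\in I}\Phi_m(x,x)\,\xi(\{x\})\,\xi'(\{x\}).
\]
The bilinear forms $\langle\Pi_m\xi,\Pi_m\xi'\rangle$ and $[\xi,\xi']_m$ are positive semidefinite. By M2, both are bounded by $r_0^2D_m|\xi|(I)\,|\xi'|(I)$.

We use the Burkholder--Rosenthal inequality \citep[Theorem~4.1]{Pin}. If $(d_i)$ are martingale differences in a Hilbert space and $q\ge2$, then
\begin{equation}\label{BR}
\Big|\max_{j\le k}\Big\|\sum_{i\le j}d_i\Big\|\Big|_q\le C_q\Big|\Big(\sum_{i\le k}\E_{i-1}\|d_i\|^2\Big)^{1/2}\Big|_q+C_q\Big(\sum_{i\le k}\E\|d_i\|^q\Big)^{1/q},
\end{equation}
where $\E_{i-1}$ is the conditional expectation given the past. Centred finitely dependent sequences are treated by applying \eqref{BR} to residue classes of the index.

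\subsection{The splitting technique}\label{split}

Assume H1--H3. By Theorem~5.2.2 of \citet{MT}, there are a set $A_0\subset A$ with $\mu(A_0)>0$, an integer $r\ge1$, a number $\theta>0$ and a probability $\nu$ such that $P^r(x,\cdot)\ge\theta\nu$ on $A_0$. We use the retrospective form of the splitting \citep{MTY}. Let $\chi(x,\cdot)\in[0,1]$ be a jointly measurable version of $\theta\,d\nu/dP^r(x,\cdot)$. Let $(U_i)$ be i.i.d.\ uniform variables, independent of the chain, and $\mathcal F_i=\sigma(X_l,U_l;\,l\le i)$. Define trial times by
\[
t_1=\min\{i\ge0:X_i\in A_0\},\qquad t_{l+1}=\min\{i\ge t_l+r:X_i\in A_0\}.
\]
Trial $l$ succeeds if $U_{t_l+r}\le\chi(X_{t_l},X_{t_l+r})$. Let $1\le\sigma_0<\sigma_1<\cdots$ be the stopping times $t_l+r$ of the successful trials. Put
\[
\xi_0=\sum_{1\le i<\sigma_0}\1_I(X_i)\delta_{X_i},\qquad\xi_j=\sum_{\sigma_{j-1}\le i<\sigma_j}\1_I(X_i)\delta_{X_i}\quad(j\ge1),\qquad N_j=\xi_j(I).
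\]

Given $\mathcal F_{t_l}$, the probability that trial $l$ succeeds with $X_{t_l+r}\in dy$ is $\theta\nu(dy)$. So the chain restarts from $\nu$ at time $\sigma_j$, independently of its history up to time $\sigma_j-r$. Since $\sigma_j-r\ge\sigma_{j-1}$, the sequence $(\xi_j,\sigma_j-\sigma_{j-1})_{j\ge1}$ is stationary and one-dependent. The mean occupation measure of a cycle is a multiple of $\mu$ \citep[Section~VII.3]{Asm}. Hence, with $c=\E N_1>0$, the measure $\E\xi_1$ has density $ch$. In the positive recurrent case, $\E(\sigma_1-\sigma_0)=c/\mu(I)$.

\begin{lem}\label{moments}
$N_0$ and $N_1$ have moments of all orders.
\end{lem}

\begin{proof}
For variables $W_l\ge0$ and a random index $H$, with arbitrary dependence,
\begin{equation}\label{randsum}
\Big|\sum_{l\le H}W_l\Big|_q\le\sum_{l\ge1}|W_l|_{2q}\,\Pb(H\ge l)^{1/(2q)}.
\end{equation}
Take $(a_k)$ and $\lambda$ as in the definition of the petite set $A$. Choose $l\ge1$ with $\lambda P^l(A_0)=2c_0>0$, and then $k_0$ with $\sum_{k>k_0}a_k\le c_0$. For $x\in A$ we get
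$\Pb_x(\tau_{A_0}\le k_0+l)\ge\sum_{k\le k_0}a_kP^{k+l}(x,A_0)\ge c_0$.
So the number of returns to $A$ needed to reach $A_0$ has a geometric tail, uniformly on $A$. By \eqref{randsum} and the strong Markov property, H3 also holds for $A_0$.

Now $t_1\le\tau_{A_0}$, and $t_{l+1}$ occurs no later than the $r$th return to $A_0$ after $t_l$. So the number of visits to $I$ during $(t_l,t_{l+1}]$ has all its moments bounded uniformly in $l$. The outcomes of the trials are independent Bernoulli variables with parameter $\theta$. If $H$ is the index of the second success, then $\sigma_1\le t_{H+1}$, and \eqref{randsum} applies again.
\end{proof}

Assume also M1--M2. If $i,j\ge1$ and $|i-j|\ge2$, then $\xi_i$ and $\xi_j$ are independent and have absolutely continuous means. Almost surely they have no common atom. Therefore
\[
[\xi_1,\xi_1]_m+2[\xi_1,\xi_2]_m=\sum_{\sigma_0\le i<\sigma_1}\Phi_m(X_i,X_i)\Big(1+2\sum_{l>i}\1_{\{X_l=X_i\}}\Big).
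\]
Since $\{\sigma_0\le i<\sigma_1\}\in\mathcal F_i$, the Markov property gives
\begin{equation}\label{vm}
\E[\xi_1,\xi_1]_m+2\,\E[\xi_1,\xi_2]_m=c\int_I\Phi_m(x,x)\kappa(x)h(x)\,dx=c\,v_m .
\end{equation}
The same computation with $\1_I(x)$ in place of $\Phi_m(x,x)$ shows that $c\int\kappa h\le3\E N_1^2<\infty$. Define $w_m$ by
\begin{equation}\label{wm}
c\,w_m=\E\|\Pi_m\xi_1\|^2+2\,\E\langle\Pi_m\xi_1,\Pi_m\xi_2\rangle .
\end{equation}
The right side is the sum of $3\|ch_m\|^2$ and of the limiting variance $\lim_kk^{-1}\E\|\sum_{j=1}^k(\Pi_m\xi_j-ch_m)\|^2$. Thus $0\le v_m,w_m\le CD_m$.

The difference between \eqref{wm} and \eqref{vm} involves only values $\Phi_m(x,y)$ at distinct points, which are almost surely interior. After division by $D_m$, the integrand is dominated by $r_0^2(N_1^2+2N_1N_2)$. Hence, under M3,
\begin{equation}\label{wv}
w_m-v_m=o(D_m)\qquad\text{and}\qquad v_m\ge r_1D_m .
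\end{equation}

\subsection{Deviation inequalities}

In this subsection we assume M1--M2.

\begin{lem}\label{mart}
Let $\ell\in\{1,2\}$. Let $(\xi_j)_{j\ge1}$ be random finite measures on $I$, with masses $N_j$, adapted to a filtration $(\mathcal G_j)$. Suppose that $\E[\xi_j\mid\mathcal G_{j-\ell}]$ has a density $p_j$ with $\|p_j\|\le L$, and that $\E[N_j^q\mid\mathcal G_{j-\ell}]\le c_q$ for all $q$. Put
\[
M_j=\sum_{i=1}^j(\xi_i-p_i),\qquad Q_{j,m}=\sum_{1\le i,i'\le j,\ |i-i'|<\ell}\langle\Pi_m\xi_i,\Pi_m\xi_{i'}\rangle .
\]
If $q\ge4$, $D=D_m\le bk$, and $u\in S_m$ is deterministic with $\|u\|\le1$, then
\begin{gather*}
\Big|\max_{j\le k}\|\Pi_mM_j\|\Big|_q\le C\sqrt{kD},\qquad\Big|\max_{j\le k}|M_j(u)|\Big|_q\le C\sqrt k\,D^{3/8},\\
\Big|\max_{j\le k}\big|\|\Pi_mM_j\|^2-Q_{j,m}\big|\Big|_q\le CkD^{7/8}.
\end{gather*}
The constant $C$ depends only on $q,b,L,r_0$ and the sequence $(c_q)$.
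\end{lem}

\begin{proof}
Let $\eta_i=\Pi_m(\xi_i-p_i)$. Along each residue class modulo $\ell$, these are martingale differences, and $\E[\|\eta_i\|^q\mid\mathcal G_{i-\ell}]\le CD^{q/2}$. The first bound follows from \eqref{BR}.

Let $t\in S_m$ be $\mathcal G_{i-\ell}$-measurable. Distinguishing whether $N_i\le D^{1/4}$ or not, we have
\[
\xi_i(t)^2\le N_i\,\xi_i(t^2)\le D^{1/4}\xi_i(t^2)+D^{-1/4}N_i^3\|t\|_\infty^2 .
\]
Moreover $\int t^2p_i\le L\|t\|_\infty\|t\|\le Lr_0\sqrt D\|t\|^2$. Consequently
\[
\E[\langle t,\eta_i\rangle^2\mid\mathcal G_{i-\ell}]\le CD^{3/4}\|t\|^2,\qquad\E[|\langle t,\eta_i\rangle|^q\mid\mathcal G_{i-\ell}]\le CD^{q/2}\|t\|^q .
\]
Since $k^{1/q}\sqrt D\le C\sqrt kD^{3/8}$, inequality \eqref{BR} gives, for any $\mathcal G_{i-\ell}$-measurable $s_i\in S_m$,
\begin{equation}\label{pred}
\Big|\max_{j\le k}\Big|\sum_{i\le j}\langle s_i,\eta_i\rangle\Big|\Big|_q\le C\sqrt k\,D^{3/8}\,\Big|\max_{i\le k}\|s_i\|\Big|_q .
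\end{equation}
The choice $s_i=u$ proves the second bound. For the third, put $M_j=0$ for $j\le0$ and write
\[
\|\Pi_mM_j\|^2=2\sum_{i\le j}\langle\Pi_mM_{i-\ell},\eta_i\rangle+\sum_{i,i'\le j,\ |i-i'|<\ell}\langle\eta_i,\eta_{i'}\rangle .
\]
By \eqref{pred} and the first bound, the maximum of the first sum has $L^q$ norm at most $CkD^{7/8}$. The second sum differs from $Q_{j,m}$ by at most $C\sum_{i\le k}(\sqrt DN_i+1)$, whose $L^q$ norm is at most $Ck\sqrt D$.
\end{proof}

We call \emph{remainder} a nondecreasing sequence $(\Psi_k)_{k\ge1}$ of nonnegative random variables such that $|\Psi_k|_q\le C_qk$ for all $q$. The sequence $\Psi_k=k$ is a remainder, and so are sums and positive multiples of remainders. Below, $\Psi$ may change from line to line and may depend on $\delta$ and $\varepsilon$.

\begin{lem}\label{union}
Let $E_{k,m,m'}\ge0$ be random variables, defined for $0\le m'<m$ and $D_m\le bk$, and nondecreasing in $k$. Suppose that $|E_{k,m,m'}|_q\le C_qkD_m^{7/8}$ for all $q$. Then for every $\delta>0$ there is a remainder such that $E_{k,m,m'}\le\delta kD_m+\Psi_k$ for all indices. Its constants depend only on $\delta$ and $(C_q)$.
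\end{lem}

\begin{proof}
Let $\Gamma_k=\max_{m,m'}(E_{k,m,m'}-\delta kD_m/2)_+$. We use $(x-y)_+^q\le x^{q'}y^{q-q'}$ with $q'=8(q+3)$. As $m\le D_m$, this gives
\[
\E\Gamma_k^q\le Ck^q\sum_mmD_m^{-3}\le Ck^q .
\]
Put $\Psi_k=\sum_{2^j<2k}\Gamma_{2^j}$, and compare $k$ with the power of two lying in $[k,2k)$.
\end{proof}

We return to the chain. Let
\[
\zeta_n=\sum_{i=1}^n\1_I(X_i)\delta_{X_i},\qquad Z_n=\zeta_n-T_nh .
\]
Put $h_0=0$ and $u_{m,m'}=(h_m-h_{m'})/\|h_m-h_{m'}\|$, with the convention $0/0=0$.

\begin{prop}\label{dev}
Assume H1--H3. For every $\delta>0$ there is a remainder such that, almost surely, for all $n$, all $k\ge T_n\vee1$ and all $0\le m'<m$ with $D_m\le D_1k$,
\begin{equation}\label{deveq}
\big|\|\Pi_mZ_n\|^2-T_nw_m\big|+\big|[\zeta_n,\zeta_n]_m-T_nv_m\big|+Z_n(u_{m,m'})^2\le\delta kD_m+\Psi_k .
\end{equation}
Under M3, the same holds with $v_m$ in place of $w_m$.
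\end{prop}

\begin{proof}
Let $D=D_m\le D_1k$, and let $E_{k,m,m'}$ be the supremum of the left side of \eqref{deveq} over all $n$ with $T_n\le k$. We check the hypothesis of Lemma~\ref{union}, for $q\ge4$.

Put $\bar k=\lceil2k/c\rceil$ and $\Omega_k=\{N_1+\dots+N_{\bar k}>k\}$. By Lemma~\ref{moments} and \eqref{BR}, $\Pb(\Omega_k^c)$ decreases faster than any power of $k$. Since $E_{k,m,m'}\le Ck^3$ always, $\Omega_k^c$ contributes at most a constant to the $L^q$ norm.

On $\Omega_k$, the condition $T_n\le k$ implies that $J=\min\{j\ge1:\sigma_j>n\}$ is at most $\bar k$. We can write $\zeta_n=\sum_{j=1}^J\xi_j+\omega$, where the signed measure $\omega$ satisfies
\[
|\omega|(I)\le N^*:=N_0+\max_{1\le j\le\bar k}N_j,\qquad|N^*|_q\le Ck^{1/4}.
\]
It follows that
\[
|T_n-cJ|\le W:=N^*+\max_{j\le\bar k}\Big|\sum_{i=1}^j(N_i-c)\Big|,\qquad|W|_q\le C\sqrt k .
\]
We apply Lemma~\ref{mart} up to the index $\bar k$, with $\ell=2$, $\mathcal G_j=\sigma(\xi_1,\dots,\xi_j)$ and $p_j=ch$. Since $Z_n=M_J+\omega+(cJ-T_n)h$,
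\[
\|\Pi_m(Z_n-M_J)\|\le W':=r_0\sqrt DN^*+\|h\|W,\qquad|W'|_q\le C\sqrt kD^{1/4}.
\]
The following bounds hold for the suprema over $n$.

$\bullet$ We have $Z_n(u_{m,m'})^2\le2M_J(u_{m,m'})^2+2W'^2$, whose $L^q$ norm is at most $CkD^{3/4}$.

$\bullet$ The difference between $\|\Pi_mZ_n\|^2$ and $\|\Pi_mM_J\|^2$ is at most $2\|\Pi_mM_J\|W'+W'^2$, whose $L^q$ norm is at most $CkD^{3/4}$. Replacing $\|\Pi_mM_J\|^2$ by $Q_{J,m}$ costs $CkD^{7/8}$. Next,
\[
Q_{j,m}=\sum_{i=1}^j\|\Pi_m\xi_i\|^2+2\sum_{i=1}^{j-1}\langle\Pi_m\xi_i,\Pi_m\xi_{i+1}\rangle
\]
has mean $cjw_m+O(D)$. The terms of each sum are two-dependent and have $L^q$ norms at most $CD$. By \eqref{BR}, $\max_{j\le\bar k}|Q_{j,m}-cjw_m|$ has $L^q$ norm at most $C\sqrt kD\le Ck\sqrt D$. The same bound holds for $|cJ-T_n|w_m\le CDW$.

$\bullet$ Non-adjacent cycles have no common atom. So
\[
Q'_{j,m}:=\Big[\sum_{i=1}^j\xi_i,\sum_{i=1}^j\xi_i\Big]_m=\sum_{i=1}^j[\xi_i,\xi_i]_m+2\sum_{i=1}^{j-1}[\xi_i,\xi_{i+1}]_m .
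\]
By \eqref{vm} and the preceding argument, $|Q'_{J,m}-T_nv_m|$ has $L^q$ norm at most $Ck\sqrt D$. Also $|Q'_{\bar k,m}|_q\le CkD$. Finally
\[
\big|[\zeta_n,\zeta_n]_m-Q'_{J,m}\big|\le2r_0N^*\sqrt{DQ'_{\bar k,m}}+r_0^2D(N^*)^2,
\]
whose $L^q$ norm is at most $Ck^{3/4}D\le CkD^{3/4}$.

Lemma~\ref{union} now gives \eqref{deveq}. Under M3, \eqref{wv} gives $T_n|w_m-v_m|\le\delta kD_m+Ck$, which proves the last assertion.
\end{proof}

\subsection{A pathwise oracle inequality}

We now drop the index $n$ from $T_n$, $\zeta_n$ and $Z_n$. Put
\[
G_m=n\hat f_m-Th=\Pi_mZ-T(h-h_m),\qquad B_m=T^2\|h-h_m\|^2+Tv_m .
\]
Notice that $\|G_m\|^2-B_m=\|\Pi_mZ\|^2-Tv_m$ and $\inf_mB_m=T^2R(T)$.

\begin{prop}\label{path}
Assume H1--H3 and M1--M3. For every $\varepsilon\in(0,1)$ there is a remainder such that, almost surely, for all $n$ with $T\ge1$,
\begin{align*}
\max\{B_{\hat m},\|G_{\hat m}\|^2\}&\le(1+\varepsilon)T^2R(T)+\Psi_T,\\
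\min_{m\in\mathcal M_n}\|G_m\|^2&\ge(1-\varepsilon)T^2R(T)-\Psi_T .
\end{align*}
\end{prop}

\begin{proof}
Fix a small $\delta>0$. We have $r_1TD_m\le B_m$. So Proposition~\ref{dev} with $k=T$ gives, for $m\in\mathcal M_n$ and $m'<m$,
\begin{equation}\label{rel}
\big|\|\Pi_mZ\|^2-Tv_m\big|+\big|[\zeta,\zeta]_m-Tv_m\big|+Z(u_{m,m'})^2\le\delta^2B_m+\Psi_T .
\end{equation}
Since $n\hat f_m=\Pi_mZ+Th_m$,
\[
n^2\big[\gamma_n(\hat f_m)+\pen(m)\big]+T^2\|h\|^2=T^2\|h-h_m\|^2+2[\zeta,\zeta]_m-\|\Pi_mZ\|^2-2TZ(h_m).
\]
By \eqref{rel}, this differs from $B_m-2TZ(h_m)$ by at most $2\delta^2B_m+2\Psi_T$. For $1\le m'<m$,
\[
2T|Z(h_m-h_{m'})|\le\delta T^2\|h_m-h_{m'}\|^2+\delta^{-1}Z(u_{m,m'})^2\le\delta(B_{m'}+B_m)+\delta^{-1}\Psi_T .
\]
The definition of $\hat m$ thus yields $(1-3\delta)B_{\hat m}\le(1+3\delta)B_m+C\Psi_T$ for all $m\in\mathcal M_n$. In addition, $|\|G_m\|^2-B_m|\le\delta^2B_m+\Psi_T$ by \eqref{rel}.

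It remains to compare $\min_{\mathcal M_n}B_m$ with $T^2R(T)$. An index attaining $R(T)$ satisfies $r_1D_m\le TR(T)$, so it belongs to $\mathcal M_n$ when $R(T)\le r_1$. By M3, $R(t)\to0$. This leaves finitely many values of $T$, for which $B_1\le C$.
\end{proof}

\subsection{Proof of Proposition~\ref{oracle} and Theorem~\ref{main}}

Put
\[
a=\frac{T}{n\mu(I)}\le\frac1{\mu(I)},\qquad\Delta=(a-1)^2\|f\|^2,\qquad b_m=\|f-f_m\|,\qquad\mathcal L_m=\|\hat f_m-f\|^2 .
\]
Then $\E\Delta=e_n$ and $B_m/n^2=a^2b_m^2+aV_m/n$. Since $\hat f_m-f=G_m/n+(a-1)f$,
\begin{equation}\label{loss}
\mathcal L_m=\frac{\|G_m\|^2}{n^2}+\Delta+2(a-1)\Big(\frac{Z(f_m)}n-ab_m^2\Big),\qquad|Z(f_m)|\le\|f\|\,|Z(u_{m,0})| .
\end{equation}
Fix a small $\varepsilon\le1/2$. Below, $O(\varepsilon)$ hides only numerical constants. As $\rho_n\to0$, we may assume that $\rho_n\le\varepsilon^4\mu(I)^2\|f\|^2$; the other values of $n$ are absorbed in $C$. We shall prove that
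\begin{align}
\mathcal L_{\hat m}&\le(1+O(\varepsilon))(\rho_n+\Delta)+\Psi_n/n^2,\label{up}\\
\min_{D_m\le n}\mathcal L_m&\ge(1-O(\varepsilon))(\rho_n+\Delta)-\Psi_n/n^2\qquad\text{on }\{a\le1+\varepsilon\}.\label{low}
\end{align}

\emph{First case: $|a-1|\le\varepsilon$.} Here $B_m\ge r_1\mu(I)nD_m/2$. Proposition~\ref{dev} with $k=n$ gives, for all $D_m\le n$,
\[
\big|\|G_m\|^2-B_m\big|+Z(u_{m,0})^2\le\varepsilon^2B_m+\Psi_n .
\]
The cross terms in \eqref{loss} satisfy
\[
2|a-1|ab_m^2\le4\varepsilon\frac{B_m}{n^2},\qquad2|a-1|\frac{|Z(f_m)|}n\le\varepsilon\Delta+\frac{Z(u_{m,0})^2}{\varepsilon n^2}.
\]
Hence $|\mathcal L_m-B_m/n^2-\Delta|\le6\varepsilon(B_m/n^2+\Delta)+\Psi_n/n^2$. Now $B_m/n^2\ge(1-\varepsilon)^2\rho_n$ for every $m$, and $B_{\hat m}/n^2\le(1+\varepsilon)^3\rho_n+\Psi_n/n^2$ by Proposition~\ref{path}. This gives \eqref{up} and \eqref{low}.

\emph{Second case: $|a-1|>\varepsilon$.} Here $\Delta>\varepsilon^2\|f\|^2$. So both $\rho_n$ and $\inf_mB_m/n^2$ are at most $\rho_n/\mu(I)^2\le\varepsilon^2\Delta$. By Proposition~\ref{path}, or because $G_{\hat m}=0$ when $T=0$,
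\[
\mathcal L_{\hat m}\le(1+\varepsilon)\Delta+(1+\varepsilon^{-1})\frac{\|G_{\hat m}\|^2}{n^2}\le(1+4\varepsilon)\Delta+\frac{\Psi_n}{n^2}.
\]
This gives \eqref{up}. If $a<1-\varepsilon$, then
\[
\|f\|\sqrt{\mathcal L_m}\ge\langle f-\hat f_m,f\rangle=(1-a)\|f\|^2+ab_m^2-Z(f_m)/n ,
\]
so that $\sqrt\Delta\le\sqrt{\mathcal L_m}+|Z(u_{m,0})|/n$. Proposition~\ref{dev} with $k=n$ and $\delta=\varepsilon^4\|f\|^2$ gives $Z(u_{m,0})^2/n^2\le\varepsilon^2\Delta+\Psi_n/n^2$ for $D_m\le n$. Thus
$\Delta\le(1+\varepsilon)\mathcal L_m+(1+\varepsilon^{-1})(\varepsilon^2\Delta+\Psi_n/n^2)$, and \eqref{low} follows.

\emph{Conclusion.} Let $j=\lceil(1+\varepsilon/2)n\mu(I)/c\rceil$. Then
\[
\{a>1+\varepsilon\}\subset\{\sigma_j-\sigma_0\le n\}\cup\{N_0+\dots+N_j>(1+\varepsilon)n\mu(I)\}.
\]
Both events have probability at most $C/n$, by Chebyshev's inequality for one-dependent variables. For the first one, truncate the cycle lengths at a fixed level, so large that their mean exceeds $(1+\varepsilon/4)^{-1}c/\mu(I)$. Since $\rho_n+\Delta$ is bounded, taking expectations in \eqref{low} proves Proposition~\ref{oracle}. Taking expectations in \eqref{up} proves \eqref{main1}. Together they give \eqref{main2}, because $\varepsilon$ is arbitrary.\qed

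\subsection{Proof of Theorem~\ref{null}}

Any remainder satisfies $\Pb(\Psi_{2^j}>2^jj^{\gamma/2})\le C_qj^{-q\gamma/2}$, which is summable for large $q$. By the Borel--Cantelli lemma and monotonicity, $\Psi_k=o(k(\log k)^\gamma)$ almost surely. Harris recurrence gives $T\to\infty$. Since $\hat h_m-h=G_m/T$ and $r_1TD_{\hat m}\le B_{\hat m}$, Proposition~\ref{path} proves the first assertion.

Assume now the lower bound on the bias, and let $t$ be large. If $D_m^s\le\frac14\log t$, then $t\|h-h_m\|^2\ge\sqrt t$. Otherwise $v_m\ge r_1(\frac14\log t)^{1/s}$. So $tR(t)\ge r_1(\frac14\log t)^{1/s}$, and $\Psi_T=o(T^2R(T))$ almost surely. We conclude by applying Proposition~\ref{path} along a sequence $\varepsilon\to0$.\qed

\subsection{Proof of Theorem~\ref{linear}}

Let $F\in L^2(I)$, possibly random, with projections $F_m$. Put $y_m=\hat f_m-F_m$. Then $\hat m_K$ minimizes
\begin{equation}\label{crit}
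\mathrm{crit}(m)=\|F-F_m\|^2-\|y_m\|^2-2\langle y_m,F_m\rangle+KD_m/n .
\end{equation}
For $m'<m$ we have $\langle y_m,F_m\rangle-\langle y_{m'},F_{m'}\rangle=\langle y_m,F_m-F_{m'}\rangle$.

\begin{lem}\label{select}
Let $K_1,\Theta\ge0$ and $0<\delta<\min(1,K-K_1)$. Suppose that, for all $m\le\bar m$ and $1\le m'<m$,
\[
\|y_m\|^2\le K_1\frac{D_m}n+\Theta,\qquad\langle y_m,F_m-F_{m'}\rangle^2\le\|F_m-F_{m'}\|^2\Big(\delta^2\frac{D_m}n+\Theta\Big).
\]
Then $\|\tilde f_K-F\|^2\le c_\delta\min_{m\le\bar m}\{\|F-F_m\|^2+KD_m/n\}+C\Theta$, where $C$ depends only on $K,K_1,\delta$ and
\[
c_\delta=\max\Big\{\frac1{1-\delta},\frac{K_1}{K-K_1-\delta}\Big\}\max\Big\{1+\delta,1+\frac\delta K\Big\}.
\]
\end{lem}

\begin{proof}
For $m'<m$ we have $2|\langle y_m,F_m-F_{m'}\rangle|\le\delta\|F-F_{m'}\|^2+\delta D_m/n+\Theta/\delta$. So $\mathrm{crit}(\hat m_K)\le\mathrm{crit}(m)$ implies
\[
(1-\delta)\|F-F_{\hat m_K}\|^2+(K-K_1-\delta)\frac{D_{\hat m_K}}n\le(1+\delta)\|F-F_m\|^2+(K+\delta)\frac{D_m}n+\Big(1+\frac1\delta\Big)\Theta .
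\]
It remains to use $\|\tilde f_K-F\|^2\le\|F-F_{\hat m_K}\|^2+K_1D_{\hat m_K}/n+\Theta$.
\end{proof}

Define $K_0=\mu(I)\limsup_mw_m/D_m$. Under M3 it equals $\limsup_mV_m/D_m$, by \eqref{wv}. We keep the notation $a,\Delta$ and take $F=af$, so that $y_m=\Pi_mZ/n$.

(i) We have $\mu(I)w_m\le(K_0+\delta)D_m+C$. On $\{a\le1+\delta\}$, Proposition~\ref{dev} with $k=n$ shows that Lemma~\ref{select} applies for small $\delta$, with
\[
K_1=(1+\delta)(K_0+\delta)+\delta^2,\qquad\Theta=\Psi_n/n^2 .
\]
On this event $\|F-F_m\|\le(1+\delta)\|f-f_m\|$, and $\|\tilde f_K-f\|^2\le(1+\delta)\|\tilde f_K-F\|^2+(1+1/\delta)\Delta$. Moreover $c_\delta\to c(K,K_0)$ as $\delta\to0$.

On $\{a>1+\delta\}$, \eqref{deveq} gives $\|y_m\|^2\le C+\Psi_n/n^2$ for all $m\le\bar m$. As $\Delta\ge\delta^2\|f\|^2$ there, the loss is at most $C\Delta+\Psi_n/n^2$. Taking expectations, with $\delta$ small enough, proves (i).

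(ii) By the ergodic theorem, $a\to1$ almost surely. Also $\mu(I)w_m=K_0D_m+o(D_m)$ and $\Psi_n/n=o_\Pb(D_{\bar m})$. Since $\delta$ is arbitrary in Proposition~\ref{dev}, we get, uniformly in $0\le m'<m\le\bar m$,
\[
n\|y_m\|^2=K_0D_m+o_\Pb(D_{\bar m}),\qquad Z(u_{m,m'})^2/n=o_\Pb(D_{\bar m}).
\]
For $m<\bar m$ we have $\|F_{\bar m}-F_m\|^2+2\langle y_{\bar m},F_{\bar m}-F_m\rangle\ge-Z(u_{\bar m,m})^2/n^2$. So \eqref{crit} gives
\[
0\ge n\big[\mathrm{crit}(\hat m_K)-\mathrm{crit}(\bar m)\big]\ge(K_0-K)(D_{\bar m}-D_{\hat m_K})-o_\Pb(D_{\bar m}).
\]
Thus $D_{\hat m_K}/D_{\bar m}\to1$ in probability. The bound on the loss follows from
\[
\|\hat f_m-f\|^2\ge\|y_m+(a-1)f_m\|^2\ge\|y_m\|^2-Z(u_{m,0})^2/n^2 .\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{unif}}

We apply Lemma~\ref{mart} with $\ell=b=c_q=1$, $\xi_j=\1_I(X_j)\delta_{X_j}$, $\mathcal G_j=\sigma(X_0,\dots,X_j)$ and $p_j=\pi(X_{j-1},\cdot)$. Here $Q_{n,m}\le r_0^2nD_m$. Let $u$ range over the normalized differences $f_m-f_{m'}$, $m'<m$. Lemma~\ref{union} gives, for all $m\le\bar m$,
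\[
\|\Pi_mM_n\|^2\le(r_0^2+\delta)nD_m+\Psi_n,\qquad M_n(u)^2\le\tfrac12\delta^2nD_m+\Psi_n ,
\]
where $\E\Psi_n/n$ is bounded in terms of $L,r_0,\delta$ only. Take $F=f$, so that $y_m=\Pi_mM_n/n+\Pi_m(\bar\pi_n-f)$. Lemma~\ref{select} applies with
\[
K_1=(1+\delta)(r_0^2+\delta),\qquad\Theta=C\big(\Psi_n/n^2+\|\bar\pi_n-f\|^2\big).
\]
For small $\delta$ this proves the first assertion.

In the stationary case, the functions $\psi_i=\pi(X_i,\cdot)-f$ are bounded by $L$ in absolute value. For $k\geq0$, $\E[\psi_k\mid X_0]$ is the density on $I$ of $P^{k+1}(X_0,\cdot)-\mu$. Hence $|\E\langle\psi_0,\psi_k\rangle|\le2L\beta_{k+1}$. Summing over the pairs of indices gives the second assertion.\qed

\subsection{Proof of Corollary~\ref{minimax}}

The upper bound follows from Theorem~\ref{unif} and from $\|f-f_m\|\le CD_m^{-\alpha}$ \citep[Lemma~12]{BBM}. The class contains the i.i.d.\ sequences whose density is a small smooth perturbation on $I$ of the uniform density on $[0,2]$. This gives the classical lower bound of order $n^{-2\alpha/(2\alpha+1)}$ \citep[see][Chapter~2]{Tsy}.

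For the second term, let $\mu_z$ have density $z\1_{[0,1]}+(1-z)\1_{(1,2]}$. Consider the following stationary chain. With probability $1/t$ it draws a new point from $\mu_z$; otherwise it draws a uniform point in the half of $[0,2]$ where it currently is. From points outside $[0,2]$ it draws from $\mu_z$. Then $\pi\le1$ and $\beta_k\le(1-1/t)^k$, so the chain is in the class.

Compare $z=1/2+s$ with $z=1/2$, where $s^2=t/(16n)$. The sequence of visited halves is sufficient, and its switching probabilities are $(1/2\pm s)/t$. The Kullback divergence is therefore at most $4s^2+4ns^2/t\le1/2$. The two densities are at distance $s$ in $L^2(I)$. The two-point bound \citep[Theorem~2.2]{Tsy} gives a risk of order at least $t/n$.\qed

\subsection{Proof of Corollary~\ref{trans}}

(i) The chain of pairs has the invariant measure $\mu(dx)P(x,dy)$, whose density on $I^2$ is $g\in L^2(I^2)$. Let $E$ be a set of positive measure, with sections $E_x$. For some $\delta>0$, the set $\{x:P(x,E_x)\ge\delta\}$ has positive $\mu$-measure and is visited infinitely often. By the conditional Borel--Cantelli lemma, so is $E$. This proves H1 and H2.

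The set $\R\times A$ is petite, since the law after $k+1$ steps from $(x,y)$ is $P^k(y,dz)P(z,dz')$. The number of visits to $I^2$ until the return to $\R\times A$ is at most the variable $Y_A$ of the shifted chain $(X_{i+1})_{i\geq0}$. If $X_1\in A$, its conditional moments are bounded by H3. If $X_1\notin A$, it is at most the original $Y_A$. So H3 holds. Finally $\kappa=1$, because $P(x,\{y\})=0$ for $(x,y)\in I^2$.

(ii) Let $T'$ be the number of observed pairs in $I^2$, and $\vartheta=\int g/\mu(I)$. Let $N'_j\le N_j$ count the indices $i\in[\sigma_{j-1},\sigma_j)$ with $(X_i,X_{i+1})\in I^2$. The variables $N'_j-\vartheta N_j$ are stationary, one-dependent and centred, and have all moments. Hence $T'/T-\vartheta=O(\sqrt{\log T/T})$ almost surely, by the law of the iterated logarithm. Theorem~\ref{null}, applied to both chains, then gives
\[
\Big\|\frac nT\tilde g-h\pi\Big\|^2=O\big(T^{-\alpha'/(\alpha'+1)}\big),\qquad\|\tilde h-h\|^2+\frac{D_{\hat m}}T=O\big(T^{-2\alpha/(2\alpha+1)}\big).
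\]
Choose $m\ge\hat m$ with $D_m\asymp T^{1/(2\alpha+1)}$. As $\alpha>1/2$,
\[
\|\tilde h-h_m\|_\infty\le r_0\sqrt{D_m}\,\|\tilde h-h\|\to0 .
\]
Summing M2 along a sequence of models whose dimensions grow geometrically gives $\|h-h_m\|_{L^\infty}=O(D_m^{1/2-\alpha})\to0$. So eventually $\tilde h\ge\frac12\inf_Ih$ almost everywhere. We conclude with the identity
\[
\tilde\pi-\pi=\frac{(n/T)\tilde g-h\pi+\pi(h-\tilde h)}{\tilde h}.\tag*{$\square$}
\]

\end{document}
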